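# UNBIASED DENSITY KERNELS FOR m STATES: ⌊m/2⌋ + 1 OUTPUTS SUFFICE AND MAY BE NEEDED

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hidden Markov Models, Bayesian classification, unbiased density estimation, nonnegative estimators, tied mixtures, Hilbert function.

**Abstract:** A state of a finite automaton emits independent outputs from one of $m$ given densities, and we are not told which. The paper determines how many outputs are needed, in the worst case, to form an exactly unbiased estimate of the density that is itself a probability density. The $m$ densities are arbitrary, and the estimator may depend on their list. The answer is $\lfloor m/2\rfloor+1$. It is $\lceil m/2\rceil$ if the estimate need only be unbiased and nonnegative. More precisely, if the densities span a space of dimension at least three and satisfy $k$ independent linear relations, the two worst-case numbers are $2+\lceil k/2\rceil$ and $2+\lfloor k/2\rfloor$. In particular, two outputs suffice for finitely many linearly independent densities. The upper bounds come from the Hilbert function of the family, and they are attained by mixtures of normal densities.

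## 1 PRELIMINARIES

In a Hidden Markov Model, each state $q$ of a finite set $Q$, $|Q|=m$, emits outputs with a density $f_q$ on a $\sigma$-finite measure space $(\aleph,C,\sigma)$. State, Cocianu, Vlamos and Stefanescu (2007) learn the Bayesian decision procedure by averaging a kernel $g(x,X)$ over the outputs of each state, and they store the averages in the neurons of a hidden layer. A related kernel scheme appears in Van Ryzin (1966).

The convergence theorems of State et al. use three assumptions on a single kernel:

$$(A_1)\ \int g(x,y)\,\sigma(dy)=1,\qquad (A_2)\ 0\le g\le 1,\qquad (A_4)\ E_q\,g(x,X)=f_q(x)\ \text{ for all } q.$$

They exhibit such a kernel for denumerable $\aleph$, while their network works on $\mathbb R^d$. There the assumptions are severe. They give $f_q\le1$; let $b$ be the essential supremum of $f_q$. If $\sigma\{f_q=b\}<1$, then $\sigma\{f_q>b-\eta\}\le1-\eta$ for some $\eta>0$, and the assumptions give $f_q\le b-\eta^2$, which is absurd. So every $f_q$ must be flat at its maximum on a set of measure at least one.

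A neuron, however, receives many outputs of its state. This suggests the following question. *If the kernel may read several outputs at once, can exact unbiasedness always be achieved, and how many outputs does it take?*

We drop the upper bound in $A_2$, which depends on the unit of $\sigma$. For a symmetric kernel, $A_1$ says that the estimate has total mass one, and this is the property we keep. We write $dx$ for $\sigma(dx)$. A *kernel of order* $n\ge1$ is a measurable function $g:\aleph\times\aleph^n\to[0,\infty)$. It is *unbiased* if, for independent $X_1,\dots,X_n$ with density $f_q$,

$$(U)\qquad E_q\,g(y;X_1,\dots,X_n)=f_q(y)\quad\text{for all } q\in Q \text{ and almost all } y.$$

It is *normalized* if

$$(N)\qquad \int g(y;\mathbf x)\,dy=1\quad\text{for all }\mathbf x\in\aleph^n.$$

Let $\nu_+$ be the least order of an unbiased kernel, and $\nu$ the least order of an unbiased normalized kernel. The order can always be raised by ignoring outputs. A kernel may depend on the family $(f_q)$, but not on the emitting state. If negative values were allowed, one output would always suffice, by linear algebra.

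Unbiased density estimation is a classical subject. It is impossible for the class of all continuous densities (Rosenblatt, 1956; see also Bickel and Lehmann, 1969), and possible for normal families (Ghurye and Olkin, 1969). The closest general work is that of Seheult and Quesenberry (1971), who relate it to the absolute continuity of an unbiased estimate of the probability measure. Their criterion is effective when a complete sufficient statistic singles out one such estimate, but a finite family usually has no such statistic. Obstructions to nonnegativity were studied by Hoeffding (1984) and by Jacob and Thiery (2015).

A kernel satisfying (U) and (N) is also a garbling, in the sense of Blackwell (1953), of $n$ outputs into one, with the extra requirement of having a density. It induces a martingale coupling of posterior laws. Backhoff-Veraguas et al. (2023) construct martingale couplings that connect all sets of positive measure, under an irreducibility hypothesis. We know of no earlier determination of the number of outputs needed for general finite families. The proofs below use only standard measure theory and convexity.

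In the sequel, products of vectors of $\mathbb R^Q$ are taken coordinatewise, and $\mathbf 1$ is the vector of ones. Put

$$F(x)=(f_q(x))_{q\in Q},\qquad s=\sum_q f_q,\qquad F_n(\mathbf x)=F(x_1)\cdots F(x_n).$$

The space $\aleph^0$ is a single point of mass one, and $F_0=\mathbf 1$. Condition (U) reads $\int g(y;\mathbf x)F_n(\mathbf x)\,d\mathbf x=F(y)$. Points where $s=0$ are never emitted, so we delete them. For a set $E$ of positive measure, $s_E$ denotes the density $s1_E/\int_E s$. Null sets left over by a partition are ignored; for data in such a set a kernel can be given the value $s(y)/m$.

For measurable $B\subset\aleph^n$, let $\mathrm{sp}(B)$ be the smallest linear subspace containing $F_n(\mathbf x)$ for almost all $\mathbf x\in B$, and let

$$K(B)=\Big\{\int_B\phi F_n\ :\ \phi\ge0\text{ bounded and measurable}\Big\}.$$

Put $V_n=\mathrm{sp}(\aleph^n)$ and $h(n)=\dim V_n$. A vector $u$ is orthogonal to $V_n$ exactly when $\sum_q u_qf_q^{\otimes n}=0$ almost everywhere. Hence $h(n)$ is the dimension of the span of the densities $f_q^{\otimes n}$. Integrating out one variable shows that $V_{n-1}\subset V_n$.

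Equivalently, $h(n)$ is the number of independent conditions that the points $f_q$ impose on homogeneous polynomials of degree $n$ on their linear span. Thus $h$ is the Hilbert function of these points. We write

$$r=h(1),\qquad k=m-r,$$

so that $r$ is the rank of the family and $k$ is the number of independent linear relations in it.

## 2 QUALITATIVE ANALYSIS OF UNBIASED KERNELS

Four elementary facts are used throughout. The first three belong to the theory of convex cores of Csiszár and Matúš (2001). The symbol $\mathrm{ri}$ stands for relative interior.

**(P1)** *The convex cone $K(B)$ spans $\mathrm{sp}(B)$, and its closure contains $F_n(\mathbf x)$ for almost all $\mathbf x\in B$.*

Indeed, a linear functional $\ell$ is nonnegative on $K(B)$ exactly when $\ell(F_n)\ge0$ almost everywhere on $B$. Moreover, a closed convex cone is a countable intersection of closed half-spaces.

**(P2)** *Let $\phi\ge0$ vanish almost everywhere outside $B$, let $\phi F_n$ be integrable, and suppose that $\mathrm{sp}\{\phi>0\}=\mathrm{sp}(B)$. Then $\int\phi F_n\in\mathrm{ri}\,K(B)$.*

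Otherwise some functional $\ell$, not identically zero on $\mathrm{sp}(B)$, is nonnegative on $K(B)$ and satisfies $\int\phi\,\ell(F_n)\le0$. Then $\ell(F_n)=0$ almost everywhere on $\{\phi>0\}$, so $\ell$ vanishes on $\mathrm{sp}(B)$, a contradiction.

**(P3)** *For fixed $n$, only countably many subspaces have the form $\mathrm{sp}(B)$.*

Let $U=\mathrm{sp}(B)$ have dimension $d$. For each proper subspace $U'$ of $U$, the set $\{F_n\in U\setminus U'\}$ has positive measure. Draw $d$ independent points from a probability measure equivalent to $\sigma^n$. With positive probability their images under $F_n$ form a basis of $U$. These events are disjoint for different $U$ of dimension $d$.

**(P4)** *Given $\delta>0$ and finitely many nonnegative integrable functions $c$ on a set $D$, we can split $D$ into countably many cells $E$ of positive measure such that each of the functions satisfies*

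$$|c-\bar c|\le\delta\bar c\ \text{ on }E,\qquad\text{where }\ \bar c=s_E\int_E c .$$

It suffices that on each cell every ratio $c/s$ either vanishes identically or varies by a factor of at most $1+\delta$.

The first theorem shows that one output is rarely enough. It is a form of a known fact about operations that preserve a family of states (see Koashi and Imoto, 2002).

**Theorem 1.** We have $\nu=1$ if and only if the posterior vector $A=F/s$ takes only countably many values outside a null set.

**Proof:** If it does, put $g(y;x)=s_E(y)$, where $E$ is the level set of $A$ containing $x$. This kernel satisfies (U) and (N).

Conversely, let $g$ satisfy (U) and (N) with $n=1$, and let $(X,Y)$ have density $s(x)g(y;x)/m$. Both marginals have density $s/m$, and (U) gives $E[A(X)\mid Y]=A(Y)$. The vectors $A(X)$ and $A(Y)$ have the same second moment, so $A(X)=A(Y)$ almost surely.

The law of $(X,Y)$ is absolutely continuous with respect to the product of its marginals. By Fubini's theorem, that product gives no mass to the pairs with $A(x)=A(y)$ whose common value is not an atom of the law of $A(X)$. Hence this law is purely atomic. ∎

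The next construction uses bounded unbiased estimates of the state, as in Robbins (1964). Linear independence of tensor powers plays a similar role in Vandermeulen and Scott (2019).

**Theorem 2.** If $n\ge2$ and $h(n-1)=m$, then $\nu\le n$.

**Proof:** By (P1) there are bounded functions $\phi_q$ on $\aleph^{n-1}$ such that $\int\phi_qF_{n-1}$ is the $q$-th unit vector. Replacing one of them by $1$ minus the sum of the others, we may assume that $\sum_q\phi_q=1$. Let $M=\sup\sum_q|\phi_q|$, and apply (P4) to the functions $f_q$ with $\delta=1/M$.

For a cell $E$, put $f_q^E=f_q1_E/\int_Ef_q$ if $\int_Ef_q>0$, and $f_q^E=s_E$ otherwise. Then $|f_q^E-s_E|\le s_E/M$. For $x\in E$ and $\mathbf z\in\aleph^{n-1}$ define

$$g(y;x,\mathbf z)=\sum_q\phi_q(\mathbf z)f_q^E(y)=s_E(y)+\sum_q\phi_q(\mathbf z)\big(f_q^E(y)-s_E(y)\big).$$

The second expression is nonnegative, and the first has integral one in $y$. For $y\in E$, the expectation under the state $p$ is $f_p^E(y)\int_Ef_p=f_p(y)$. ∎

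Linear relations can persist among the tensor powers up to the power $m-2$, so Theorem 2 alone is not sharp. To do better we treat nonnegativity and normalization separately. Let $C_n$ be the set of all vectors $\int\phi F_n$ with $\phi\ge0$ measurable and $\phi F_n$ integrable.

**Theorem 3.** We have $\nu_+\le n$ if and only if $F(y)\in C_n$ for almost all $y$. In that case there are a countable partition $(D_i)$ of $\aleph$ and an unbiased kernel of order $n$ of the form

$$(1)\qquad g(y;\mathbf z)=\sum_{l=1}^{d_i}c_{il}(y)\,\phi_{il}(\mathbf z)\quad\text{for } y\in D_i,$$

where each $c_{il}$ is nonnegative and integrable, and $0\le\phi_{il}\le1$.

**Proof:** Necessity is a restatement of (U).

For sufficiency, let $w=\int\phi F_n\in C_n$. Put $U=\mathrm{sp}\{\phi>0\}$ and $B_U=\{F_n\in U\}$. Then $\mathrm{sp}(B_U)=U$, and (P2) gives $w\in\mathrm{ri}\,K(B_U)$.

Fix a countable dense subset of each $K(B_U)$. A relative interior point lies in the cone generated by finitely many points of that subset. By Carathéodory's theorem they can be taken linearly independent. In view of (P3), $C_n$ is therefore covered by countably many cones $\Gamma_1,\Gamma_2,\dots$, where $\Gamma_i$ is generated by linearly independent vectors $\int\phi_{il}F_n$. After rescaling, $0\le\phi_{il}\le1$.

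Let $D_i$ be the set of $y$ for which $\Gamma_i$ is the first cone containing $F(y)$. Let $c_{il}(y)$ be the coordinates of $F(y)$ with respect to the generators of $\Gamma_i$. They are nonnegative. They are linear in $F(y)$, hence integrable on $D_i$. The kernel (1) satisfies (U). ∎

**Theorem 4.** If $\nu_+$ is finite, then $\nu_+\le\nu\le\nu_++1$.

**Proof:** Only the second inequality needs proof. The construction starts from a symmetric exchange step, as in Hastings (1970): an extra output $x$ is either kept or exchanged for a point proposed by the unbiased kernel. We then spread the kept point over a small cell and cancel the resulting bias.

Let $n=\nu_+$ and take $g$ as in (1). Choose $\alpha_i\in(0,1]$ with $\sum_i\alpha_i\sum_l\int_{D_i}c_{il}\le1$, and let $\alpha=\alpha_i$ on $D_i$. Put

$$\rho(\mathbf z)=\int\alpha(y)g(y;\mathbf z)\,dy\in[0,1],\qquad a=\int\alpha F .$$

By (U) and Tonelli's theorem, $\int\rho F_n=a$.

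The vectors $\int\alpha\psi F$, with $\psi$ bounded, form a linear space. A functional that annihilates this space annihilates $F$ almost everywhere, and so annihilates $\mathbf 1=\int F$. Hence there are a function $\chi=\alpha\psi$ and a constant $M>0$ with

$$\int\chi F=\mathbf 1,\qquad|\chi|\le M\alpha .$$

Apply (P4) on each $D_i$ to the functions $c_{il}$, with $\delta=\alpha_i/M$. Denote by $E(x)$ the cell containing $x$. For $y$ in a cell $E$ put

$$\bar g(y;\mathbf z)=s_E(y)\int_Eg(y';\mathbf z)\,dy',\qquad\bar F(y)=s_E(y)\int_EF .$$

Then $|g-\bar g|\le\alpha(y)\bar g/M$ and $\int\bar g(y;\mathbf z)F_n(\mathbf z)\,d\mathbf z=\bar F(y)$. Define

$$(2)\qquad\tilde g(y;x,\mathbf z)=\big(1-\alpha(x)\rho(\mathbf z)\big)s_{E(x)}(y)+\alpha(x)\alpha(y)\,\bar g(y;\mathbf z)+\chi(x)\,(g-\bar g)(y;\mathbf z).$$

The first term is nonnegative, and the second is at least the absolute value of the third. Thus $\tilde g\ge0$.

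Since $\alpha$ is constant on cells, the integrals of the three terms in $y$ are $1-\alpha(x)\rho(\mathbf z)$, $\alpha(x)\rho(\mathbf z)$ and $0$. This gives (N).

Finally, integrate (2) against $F(x)F_n(\mathbf z)$. The three terms give

$$\bar F(y)\big(\mathbf 1-\alpha(y)a\big)+\alpha(y)\,a\,\bar F(y)+\big(F(y)-\bar F(y)\big)=F(y).$$

This is (U) for a kernel of order $n+1$. ∎

The next theorem is the step that halves the number of outputs. It shows that we need not wait for the Hilbert function to reach $m$. It is enough that its growth slows down to one.

**Theorem 5.** If $n\ge1$ and $h(n)\le h(n-1)+1$, then $\nu_+\le n$.

**Proof:** For nonempty $S\subset Q$, let $\aleph_S$ be the set of $y$ with $\{q:f_q(y)>0\}=S$. By Theorem 3, it suffices to fix $S$ and prove that $F(y)\in C_n$ for almost all $y\in\aleph_S$.

Let $\pi$ be the projection that sets the coordinates outside $S$ to zero. For $y\in\aleph_S$ put $H_y=F(y)V_{n-1}$. Multiplication by $F(y)$ has the same null space as $\pi$, and $V_{n-1}$ has codimension at most one in $V_n$. Therefore

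$$(3)\qquad\dim H_y=\dim\pi V_{n-1}\ge\dim\pi V_n-1 .$$

For measurable $D\subset\aleph_S$, write $U_D=\mathrm{sp}(D\times\aleph^{n-1})$, and let $K_D$ be the closure of $K(D\times\aleph^{n-1})$. A convex set and its closure have the same relative interior, so $\mathrm{ri}\,K_D\subset C_n$. We claim that

$$(4)\qquad\text{for almost all } y\in D,\quad H_y\subset U_D\ \text{ and }\ K_D\text{ contains a neighbourhood of }F(y)\text{ in }H_y .$$

By (P1) and Fubini's theorem, for almost all $y\in D$ we have $F(y)F_{n-1}(\mathbf z)\in K_D$ for almost all $\mathbf z$. Integration in $\mathbf z$ gives $F(y)K(\aleph^{n-1})\subset K_D$. By (P2), the cone $K(\aleph^{n-1})$ contains a neighbourhood of $\mathbf 1$ in $V_{n-1}$. The linear map $v\mapsto F(y)v$ from $V_{n-1}$ onto $H_y$ is open, and (4) follows.

First take $D=\aleph_S$. Then $U_D\subset\pi V_n$, so by (3) the space $H_y$ has codimension at most one in $U_D$. Consider a point $y$ at which (4) holds. If $F(y)\in\mathrm{ri}\,K_D$, we are done with this point.

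Otherwise $K_D$ has a supporting hyperplane in $U_D$ through $F(y)$ and the origin. By (4) this hyperplane contains $H_y$, so it equals $H_y$. Again by (4), $K_D\cap H_y$ has interior points in $H_y$. It is thus a facet of $K_D$, that is, a face of codimension one.

A convex set has at most countably many facets, since the pyramids over them with a common interior apex have disjoint nonempty interiors. So, up to a null set, the remaining points $y$ are covered by countably many sets

$$D'=\{y\in\aleph_S:H_y=H\},$$

one for each such hyperplane $H$. These sets are measurable: $\dim H_y$ is constant on $\aleph_S$, so $D'$ is defined there by the linear condition $F(y)V_{n-1}\subset H$.

Now apply (4) to a set $D'$ of positive measure. We have $U_{D'}\subset H$ by the definition of $D'$, and $H\subset U_{D'}$ by (4). Hence $H_y=U_{D'}$, and (4) says that $F(y)\in\mathrm{ri}\,K_{D'}\subset C_n$ for almost all $y\in D'$. ∎

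**Theorem 6.** For any family of $m$ densities with $k$ independent linear relations,

$$(5)\qquad\nu_+\le2+\lfloor k/2\rfloor,\qquad\nu\le2+\lceil k/2\rceil,$$

and

$$(6)\qquad\nu_+\le\lceil m/2\rceil,\qquad\nu\le\lfloor m/2\rfloor+1 .$$

If $m\ge6$ is even and $\nu=m/2+1$, then $r=3$ and the densities lie on a conic: some nonzero quadratic form on their span vanishes at every $f_q$.

**Proof:** Write $\Delta(j)=h(j)-h(j-1)$.

Let $n=2+\lfloor k/2\rfloor$. If $\Delta(j)\ge2$ for all $2\le j\le n$, then $h(n)\ge r+2(n-1)\ge r+k+1>m$, which is impossible. So $\Delta(j)\le1$ for some $j\le n$, and Theorem 5 gives $\nu_+\le n$.

Now let $n=2+\lceil k/2\rceil$. If $\Delta(j)\le1$ for some $2\le j\le n-1$, then Theorems 5 and 4 give $\nu\le j+1\le n$. Otherwise $h(n-1)\ge r+2(n-2)\ge m$, and Theorem 2 gives $\nu\le n$. This proves (5).

If $r\ge3$, then $k\le m-3$, and (5) implies (6). If $r=2$, then $m\ge2$ and $\Delta(1)=1$, so $\nu_+=1$ and $\nu\le2$. If $r=1$, the densities coincide and $\nu=1$. Thus (6) always holds.

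Finally, let $m=2n\ge6$ and $\nu>n$. Theorems 4 and 5 force $\Delta(j)\ge2$ for $1\le j\le n-1$, and Theorem 2 forces $h(n-1)\le2n-1$. Since $h(0)=1$, we get $h(j)=2j+1$ for $j\le n-1$. In particular $h(1)=3$ and $h(2)=5$. The quadratic forms in three variables make up a space of dimension six, so a nonzero one vanishes at all the $f_q$. ∎

The exceptional position of points on a conic is familiar from the Cayley–Bacharach theory (Eisenbud, Green and Harris, 1996). It indicates where to look for extremal families.

## 3 IMPLEMENTATION FOR GAUSSIAN MIXTURE OUTPUTS

Linear relations arise whenever many states emit mixtures of a few shared components, as in the tied-mixture models of speech recognition (Bellegarda and Nahamoo, 1990). Such models already contain the worst case.

We take $\aleph=\mathbb R$ with Lebesgue measure, and denote the standard normal density by $\varphi$. For real $t$ put

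$$p_t(x)=\sqrt e\,\varphi(x-1)+2t\,\varphi(x)+\sqrt e\,t^2\varphi(x+1)=\varphi(x)\,e^{-x}(e^x+t)^2,\qquad Z(t)=\int p_t .$$

Both $p_t(x)$ and $Z(t)$ are quadratic polynomials in $t$. For $t>0$, the density $p_t/Z(t)$ is a mixture of three normal densities with positive weights. For $t=-e^y$, the function $p_t$ vanishes at $y$ and is positive elsewhere.

Evaluating an identity at a parameter where the estimand vanishes is the usual obstruction to nonnegative unbiased estimation (compare Hoeffding, 1984). Here this parameter lies outside the family, and we reach it by interpolation.

**Theorem 7.** For any $m\ge1$ and any distinct positive numbers $t_q$, $q\in Q$, the densities $f_q=p_{t_q}/Z(t_q)$ satisfy

$$\nu_+=\lceil m/2\rceil,\qquad\nu=\lfloor m/2\rfloor+1 .$$

Moreover, for all $3\le r\le m$ there is a family of $m$ distinct normal mixtures, of rank $r$, with equality in both parts of (5).

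**Proof:** By Theorem 6 only the lower bounds are needed. Let $g$ be an unbiased kernel of order $n$, and let $y$ be a point at which (U) holds for all $q$.

The function $f_q^{\otimes n}$ is a combination, with positive coefficients, of all $3^n$ products of the three normal components. Hence $g(y;\cdot)$ is integrable against each of these products. Consequently

$$R_y(t)=\int g(y;\mathbf x)\prod_{i=1}^np_t(x_i)\,d\mathbf x-Z(t)^{n-1}p_t(y)$$

is a polynomial in $t$ of degree at most $2n$. By (U), it vanishes at all $m$ points $t_q$.

Since $f_q(y)>0$, the function $g(y;\cdot)$ is not zero almost everywhere. At $t=-e^y$ the product under the integral is positive almost everywhere, and the subtracted term is zero. Therefore

$$(7)\qquad R_y(-e^y)>0 .$$

So $R_y$ is a nonzero polynomial with $m$ distinct roots, and $m\le2n$. This proves $\nu_+\ge\lceil m/2\rceil$.

Suppose now that $m=2n$ and that $g$ is also normalized. Then

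$$R_y(t)=c(y)\prod_q(t_q-t)$$

for some number $c(y)$. The product is positive for $t\le0$. Hence (7) gives $c(y)>0$, and so $R_y(0)>0$ for almost all $y$. On the other hand, (N) and Tonelli's theorem give

$$\int R_y(0)\,dy=Z(0)^n-Z(0)^{n-1}Z(0)=0 .$$

This is a contradiction. A normalized unbiased kernel thus requires $2n>m$, that is, $\nu\ge\lfloor m/2\rfloor+1$.

For the last assertion, put $k=m-r$ and take $k+3$ densities of the above form. They span the three normal components. Add the $r-3$ densities $\varphi(x-j)$, $2\le j\le r-2$. The resulting family has $m$ members and rank $r$. A kernel that is unbiased for it is unbiased for the first $k+3$ members. Hence

$$\nu_+\ge\Big\lceil\frac{k+3}2\Big\rceil=2+\lfloor k/2\rfloor,\qquad\nu\ge\Big\lfloor\frac{k+3}2\Big\rfloor+1=2+\lceil k/2\rceil .\qquad∎$$

In particular, four of these mixtures admit a nonnegative unbiased estimate from two outputs, but no such estimate has total mass one. So both values allowed by Theorem 4 occur.

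For typical mixture weights, fewer outputs are needed, but their number still grows with $m$.

**Theorem 8.** Let $r\ge3$ and $m\ge r$. Let each of the $m$ states emit a mixture of the $r$ densities $\varphi(x-i)$, $-1\le i\le r-2$. Let $j$ be the least integer with $\binom{j+r-1}{r-1}\ge m$. Then, for Lebesgue-almost every choice of the mixture weights,

$$j\le\nu_+\le\nu\le j+1 .$$

**Proof:** Let $W$ be the span of the components. The homogeneous polynomials of degree $n$ on $W$ form a space of dimension $b_n=\binom{n+r-1}{r-1}$. A nonzero one vanishes only on a null subset of the simplex of weights. Choosing the densities one after another, we see that for almost every choice all weights are positive and $h(n)=\min(m,b_n)$ for every $n$. In particular $h(j)=m$, and Theorem 2 gives $\nu\le j+1$.

Suppose that $g$ is an unbiased kernel of order $n<j$. As in the proof of Theorem 7, for almost all $y$ the map

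$$u\longmapsto\int g(y;\mathbf x)\prod_{i=1}^nu(x_i)\,d\mathbf x-u(y)\Big(\int u\Big)^{n-1}$$

is a homogeneous polynomial of degree $n$ on $W$ that vanishes at every $f_q$. Since $h(n)=b_n$, it is identically zero. But it is positive at $u=p_{-e^y}$. Hence $\nu_+\ge j$. ∎

With three components, for example, the typical number of outputs is $\sqrt{2m}+O(1)$, against $m/2+O(1)$ in the worst case.

The consequences for the learning scheme, with an arbitrary finite family of densities, are as follows.

1. Assume that, given the state sequence, the outputs are independent and each has the density of its state. The neuron $q$ cuts the outputs labelled $q$ into consecutive blocks of length $\nu$, and stores the average $\hat f_q$ of a normalized unbiased kernel over the completed blocks. Once a block is complete, $\hat f_q$ is a probability density and is unbiased conditionally on the states.

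2. If $q$ occurs infinitely often, then $\int|\hat f_q-f_q|\to0$ almost surely, by the strong law of large numbers and the theorems of Fubini and Scheffé. For a prior $\xi$ and a loss $L\ge0$, the plug-in procedure exceeds the Bayes risk by at most $(\max L)\sum_q\xi(q)\int|\hat f_q-f_q|$. It is therefore consistent when every state occurs infinitely often.

3. The same kernel serves all neurons, since it uses only the unordered list of densities. It does use that list. For arbitrary unknown densities, Rosenblatt's theorem rules out unbiasedness.

4. Drawing $Y$ from $g(\cdot\,;X_1,\dots,X_\nu)$ produces an output with exactly the law of the unknown emitting state. If $\sigma$ is Lebesgue measure on $\mathbb R^d$, then $Y$ almost surely differs from every $X_i$. So $\lfloor m/2\rfloor+1$ examples always suffice to generate an exactly distributed output that copies none of them.

## 4 CONCLUSIONS

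For every finite family of output densities, exact unbiasedness can be achieved by a nonnegative normalized kernel that reads several outputs. The worst-case number of outputs is exactly $\lfloor m/2\rfloor+1$. For rank at least three, it is exactly $2+\lceil k/2\rceil$ in terms of the number $k$ of linear relations. Mixtures of normal densities attain these values.

For an individual family, Theorem 3 determines $\nu_+$, and Theorem 4 leaves two possible values for $\nu$. We have no general criterion for deciding between them. The kernels constructed here need not be bounded, and the number of outputs needed under a uniform bound such as $A_2$ remains open.

## REFERENCES

Backhoff-Veraguas, J., Beiglböck, M., Schachermayer, W., Tschiderer, B., 2023. Existence of Bass Martingales and the Martingale Benamou–Brenier Problem in $\mathbb R^d$. arXiv:2306.11019.

Bellegarda, J. R., Nahamoo, D., 1990. Tied Mixture Continuous Parameter Modeling for Speech Recognition. In *IEEE Transactions on Acoustics, Speech, and Signal Processing*, Vol. 38.

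Bickel, P. J., Lehmann, E. L., 1969. Unbiased Estimation in Convex Families. In *Annals of Mathematical Statistics*, Vol. 40.

Blackwell, D., 1953. Equivalent Comparisons of Experiments. In *Annals of Mathematical Statistics*, Vol. 24.

Csiszár, I., Matúš, F., 2001. Convex Cores of Measures on $\mathbb R^d$. In *Studia Scientiarum Mathematicarum Hungarica*, Vol. 38.

Eisenbud, D., Green, M., Harris, J., 1996. Cayley–Bacharach Theorems and Conjectures. In *Bulletin of the American Mathematical Society*, Vol. 33.

Ghurye, S. G., Olkin, I., 1969. Unbiased Estimation of Some Multivariate Probability Densities and Related Functions. In *Annals of Mathematical Statistics*, Vol. 40.

Hastings, W. K., 1970. Monte Carlo Sampling Methods Using Markov Chains and Their Applications. In *Biometrika*, Vol. 57.

Hoeffding, W., 1984. Range Preserving Unbiased Estimators in the Multinomial Case. In *Journal of the American Statistical Association*, Vol. 79.

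Jacob, P. E., Thiery, A. H., 2015. On Nonnegative Unbiased Estimators. In *Annals of Statistics*, Vol. 43.

Koashi, M., Imoto, N., 2002. Operations That Do Not Disturb Partially Known Quantum States. In *Physical Review A*, Vol. 66.

Robbins, H., 1964. The Empirical Bayes Approach to Statistical Decision Problems. In *Annals of Mathematical Statistics*, Vol. 35.

Rosenblatt, M., 1956. Remarks on Some Nonparametric Estimates of a Density Function. In *Annals of Mathematical Statistics*, Vol. 27.

Seheult, A. H., Quesenberry, C. P., 1971. On Unbiased Estimation of Density Functions. In *Annals of Mathematical Statistics*, Vol. 42.

State, L., Cocianu, C., Vlamos, P., Stefanescu, V., 2007. A Connectionist Approach in Bayesian Classification. In *Proceedings of the Ninth International Conference on Enterprise Information Systems – AIDSS*, pages 185–190.

Van Ryzin, J., 1966. Repetitive Play in Finite Statistical Games with Unknown Distributions. In *Annals of Mathematical Statistics*, Vol. 37.

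Vandermeulen, R. A., Scott, C. D., 2019. An Operator Theoretic Approach to Nonparametric Mixture Models. In *Annals of Statistics*, Vol. 47.
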